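# Policy Improvement from Finitely Many Successes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Success conditioning* trains a policy by running it, keeping the episodes that succeed, and imitating them. With exact expectations it is an expectation-maximization step and cannot lower the probability of success. With a finite batch, many states are seen only once or twice, and the fitted policy may be far from the exact update.

We show that the improvement guarantee survives sampling, at a cost that does not depend on the problem. Consider any finite episodic Markov decision process, and refit a tabular policy to $N$ successful episodes per round. The probability that the success rate ever falls to a fraction $\gamma$ of its initial value is at most $\gamma^N$. This holds for any numbers of states, actions and rounds and any horizon, and it is sharp for all $N$ and $\gamma$. The expected logarithmic gain of a round is at least the classical exact-update bound, with each state weighted by its probability of appearing in the batch. The same argument removes the factor $\log N$ from the known bound for cloning a stochastic expert, which gives the minimax rate.

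## 1. Introduction

Success conditioning turns reinforcement learning into a sequence of supervised problems. The current policy generates episodes, a filter accepts the successful ones, and the next policy is their maximum likelihood fit. No value function or transition model is estimated.

The principle underlies the relative payoff procedure [7], reward-weighted regression [11], planning by expectation-maximization (EM) [16], filtered behavior cloning [4], and self-training of language models against a verifier [14].

Its justification is the ascent property of EM: the exact update never decreases the objective [7]. Russo [13] interprets this update as a trust-region step. Štrupl et al. [15] and Brun and Sun [2] prove that its iterates converge to an optimal policy. These guarantees use the exact law of the successful episodes.

For a finite batch, the usual approach is to make the estimation error small. Analyses of Monte Carlo EM let the batch grow over time [8], or enlarge it until ascent can be certified [3]. General bounds for behavior cloning involve the complexity of the policy class [9], which for a table grows with the number of entries. Safe policy improvement methods, which aim at larger steps, have error terms that depend on per-state counts and the size of the state space [10], or on the complexity of a function class [5]. These results do not say whether plain success conditioning is safe when the batch is too small to estimate the update, or whether its errors accumulate over many rounds. As far as we know, both questions have been open even for tabular policies.

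We settle both for tabular policies in episodic Markov decision processes (MDPs). If $J_t$ is the success probability after $t$ rounds of $N$ successes each, then $J_t^{-N}$ is a supermartingale (Theorem 2). For example, with 500 successes per round, the chance of ever losing one percent of the initial performance is below one percent, in every MDP. No regularization, validation set or coverage assumption is needed.

We also bound the gain. A state contributes its whole share of the exact EM bound, multiplied by the probability that it is observed, and there is no penalty for estimating its action distribution (Theorem 5). A large fixed batch size suffices to reach a nearly optimal policy and remain nearly optimal forever (Proposition 7). The form of the update matters: weighting episodes by their rewards, or pooling visits across time steps, can cause a loss that does not vanish with the batch size (Proposition 8).

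The inequality behind these results also applies to imitation learning. For a stochastic expert, $S$ states per step and horizon $H$, Rajaraman et al. [12] bound the expected loss of behavior cloning by $O(SH^2\log N/N)$, against a lower bound of order $SH^2/N$. We obtain $SH^2/(eN)$, and a high-probability bound whose $N^{-1/2}$ term is independent of the numbers of states and actions (Theorem 9).

Section 2 defines the exact and sampled updates. Section 3 proves the improvement results, Section 4 treats imitation, and Section 5 discusses their scope.

## 2. Success Conditioning

An episodic MDP has a finite state set $\mathcal S$, partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$, and a finite action set $\mathcal A$. The first state has law $\mu$ on $\mathcal S_1$. From $s\in\mathcal S_h$, action $a$ leads to $s'\in\mathcal S_{h+1}$ with probability $T(s'|s,a)$, where $\mathcal S_{H+1}=\{\bot\}$. Any finite-horizon MDP takes this form once the time index is included in the state.

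A policy $\pi$ induces a law $P_\pi$ on episodes $\tau=(s_1,a_1,\dots,s_H,a_H)$. We write $d_\pi(s)$ for the probability of visiting $s$.

A function of the episode is *multiplicative* if it has the form
$$F(\tau)=\prod_{h=1}^H c(s_h,a_h),\qquad c\ge0 .$$
Put $J_F(\pi)=\mathbb E_{P_\pi}F$. The associated value functions are defined by $v_\pi(\bot)=1$ and
$$q_\pi(s,a)=c(s,a)\sum_{s'}T(s'|s,a)\,v_\pi(s'),\qquad v_\pi(s)=\sum_a\pi(a|s)\,q_\pi(s,a).$$
Thus $J_F(\pi)=\sum_s\mu(s)v_\pi(s)$.

A task is specified by a multiplicative $F$ with values in $[0,1]$: episode $\tau$ *succeeds* with probability $F(\tau)$. For this $F$ we write $J=J_F$, and we assume that the initial policy has $J>0$.

**Example 1.** For a terminal reward $r\in[0,1]$, take $c=r$ on the last layer and $c=1$ elsewhere. Success then means acceptance by rejection sampling, and $J$ is the expected reward. A binary $r$ describes a goal or a verifier.

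**Example 2.** For additive rewards $r(s_h,a_h)\in[0,1]$, stop the episode after step $h$ with conditional probability $1/(H-h+1)$, and accept it with probability $r(s_h,a_h)$. Padding the remaining layers with dummy states gives an instance of Example 1, in which $J$ is the expected return divided by $H$. This is the random-horizon construction of [16].

### 2.1 The Exact Update

A successful episode has law $P_\pi^+=FP_\pi/J(\pi)$. Let $d^+(s)$ be the probability that it visits $s$. The exact update is
$$\pi^+(a|s)=\pi(a|s)\,q_\pi(s,a)/v_\pi(s),$$
with $\pi^+=\pi$ at states where $v_\pi=0$. Set
$$\ell(s,a)=\ln\frac{\pi^+(a|s)}{\pi(a|s)},\qquad k(s)=D_{\rm KL}\big(\pi^+(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The following facts are standard.

**Statement 1.** *The law $P_\pi^+$ is the episode law of the policy $\pi^+$ in the MDP $\mathcal M^+$ with*
$$\mu^+(s)=\frac{\mu(s)v_\pi(s)}{J(\pi)},\qquad T^+(s'|s,a)=\frac{c(s,a)\,T(s'|s,a)\,v_\pi(s')}{q_\pi(s,a)} .$$
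*Moreover,*
$$\ln\frac{J(\pi^+)}{J(\pi)}\ \ge\ \sum_s d^+(s)\,k(s)\ \ge\ 0. \tag{1}$$

Pairs with $q_\pi=0$ are never reached in $\mathcal M^+$ under $\pi^+$, and $T^+$ is arbitrary there. The first claim follows by multiplying the factors along an episode. The second is Jensen's inequality applied to $J(\pi^+)/J(\pi)=\mathbb E_{P^+_\pi}\exp\sum_h\ell(s_h,a_h)$. This is the EM argument of Dayan and Hinton [7], in the logarithmic form that Akimoto and Ollivier [1] use to bound a gain by a Kullback–Leibler divergence.

### 2.2 The Sampled Update

Given episodes $\tau^1,\dots,\tau^N$, let $n(s)$ and $n(s,a)$ be their visit counts. Fix step sizes $\alpha_s\in[0,1]$ before the episodes are drawn. The *clone of the episodes with base $\pi$* is
$$\hat\pi(a|s)=\begin{cases}(1-\alpha_s)\,\pi(a|s)+\alpha_s\,\dfrac{n(s,a)}{n(s)}&\text{if }n(s)\ge1,\\[2mm] \pi(a|s)&\text{if }n(s)=0.\end{cases} \tag{2}$$
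The *full step*, $\alpha_s=1$ for all $s$, is the maximum likelihood fit that leaves unseen states unchanged.

*Sampled success conditioning with batch size $N$* starts from $\pi_0$ and repeats the following.

1. Choose $N_t\ge N$ and the step sizes, possibly depending on the past.
2. Run $\pi_t$ until $N_t$ episodes have succeeded.
3. Let $\pi_{t+1}$ be the clone of these $N_t$ episodes with base $\pi_t$.

We write $J_t=J(\pi_t)$.

**Remark 1.** One may instead run a fixed number of episodes and skip the update when fewer than $N$ succeed. Given their number, the successes are independent with law $P^+_{\pi_t}$, so Theorem 2 and Corollary 3 below apply unchanged.

## 3. Policy Improvement

A finite batch can be unlucky, so improvement cannot be certain. The difficulty in bounding the loss comes from random transitions. When the clone is run, it may send much of its probability to a state that occurs only once in the batch. A single sampled action then directs all of that probability, and this can happen again at each of the $H$ layers. We show that these effects do not compound.

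### 3.1 A Sharp Bound on the Loss

**Theorem 2.** *Let $\hat\pi$ be the clone, with base $\pi$ and any step sizes, of $N$ independent episodes from $P_\pi^+$. Then*
$$\mathbb E\left[\left(\frac{J(\pi)}{J(\hat\pi)}\right)^{N}\right]\le1. \tag{3}$$
*Consequently, in sampled success conditioning with batch size $N$, the sequence $J_t^{-N}$ is a supermartingale, and for $0<\gamma<1$,*
$$\Pr\big[\exists t:\ J_t\le\gamma J_0\big]\le\gamma^N. \tag{4}$$

**Corollary 3.** *Both $J_t$ and $\ln J_t$ are submartingales. Moreover, for every $\varepsilon>0$,*
$$\Pr\big[\exists u\le t:\ J_t\le e^{-\varepsilon}J_u\big]\le\big(1+N\ln(1/J_0)\big)\,e^{1-N\varepsilon}.$$

So even one success per round cannot hurt in expectation. For larger $N$, the entire learning curve is nearly monotone with high probability.

**Proof of Theorem 2.** The idea is to compare the batch with a fresh sample from the clone. If $\tau^1,\dots,\tau^N$ were drawn from $\hat\pi$ after it had been fitted, the ratio $\prod_jF(\tau^j)/J_F(\hat\pi)^N$ would have mean at most one. The following lemma says that the same is true of the episodes used for fitting. We prove it after the corollary.

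**Lemma 4.** *Let $F$ be multiplicative. Let $\tau^1,\dots,\tau^N$ be independent with law $P_\pi$, and let $\hat\pi$ be their clone with base $\pi$. Then*
$$\mathbb E\left[\frac{\prod_{j=1}^NF(\tau^j)}{J_F(\hat\pi)^N}\right]\le1,$$
*where the ratio is zero if its numerator is zero.*

The ratio is finite, because each $\tau^j$ has positive probability under $\hat\pi$.

The density of $(P^+_\pi)^{\otimes N}$ with respect to $P_\pi^{\otimes N}$ is $\prod_jF(\tau^j)/J(\pi)^N$. Hence the expectation in (3) equals the expectation in Lemma 4, which proves (3).

In round $t$, apply (3) with $N_t$ episodes, conditionally on the past. Since $x\mapsto x^{N/N_t}$ is concave, the conditional mean of $(J_t/J_{t+1})^N$ is at most one. Thus $J_t^{-N}$ is a nonnegative supermartingale, and Ville's maximal inequality gives (4). ∎

**Proof of Corollary 3.** Both $J_t$ and $\ln J_t$ are convex decreasing functions of $J_t^{-N}$, which gives the first claim.

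For integers $0\le i\le N\ln(1/J_0)$, let $t_i$ be the first time at which $J_t\ge J_0e^{i/N}$. Suppose that $J_t\le e^{-\varepsilon}J_u$ with $u\le t$. Choose $i$ such that
$$J_0e^{i/N}\le\max_{w\le t}J_w<J_0e^{(i+1)/N}.$$
Then $t_i\le t$ and $J_t\le e^{1/N-\varepsilon}J_{t_i}$. For each $i$, Ville's inequality started at $t_i$ bounds the probability of this event by $e^{1-N\varepsilon}$. Sum over $i$. ∎

**Proof of Lemma 4.** We replace the sampled actions, one layer at a time, by a single random action per state that all episodes share.

Draw $\sigma_s\sim\pi(\cdot|s)$ independently for all $s$, and independently of the episodes. Define the random policy
$$\pi^\sigma(\cdot|s)=(1-\alpha_s)\,\pi(\cdot|s)+\alpha_s\,\delta_{\sigma_s},$$
and let $v^\sigma,q^\sigma$ be its value functions for $F$. We claim that for every $\lambda\ge0$,
$$\mathbb E\Big[e^{-\lambda J_F(\hat\pi)}\prod_jF(\tau^j)\Big]\le\mathbb E\Big[e^{-\lambda J_F(\pi^\sigma)}J_F(\pi^\sigma)^N\Big]. \tag{5}$$

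To deduce the lemma, multiply (5) by $\lambda^{N-1}/(N-1)!$ and integrate over $\lambda>0$, using
$$\int_0^\infty\frac{\lambda^{N-1}}{(N-1)!}\,e^{-\lambda x}\,d\lambda=x^{-N}\qquad(x>0).$$
By Tonelli's theorem, the left side becomes the expectation in the lemma. The right side becomes $\Pr[J_F(\pi^\sigma)>0]\le1$.

It remains to prove (5). Define the weighted occupancies of the clone by $\phi_1=\mu$ and
$$\phi_{h+1}(s')=\sum_{s\in\mathcal S_h}\sum_a\phi_h(s)\,\hat\pi(a|s)\,c(s,a)\,T(s'|s,a).$$
Then $\phi_h$ depends only on the sampled states and actions before step $h$, and $\phi_{H+1}(\bot)=J_F(\hat\pi)$. For $1\le h\le H+1$, put
$$C_h=\prod_j\prod_{i<h}c(s_i^j,a_i^j),\qquad 
X_h=C_h\prod_jv^\sigma(s_h^j)\,\exp\Big(-\lambda\sum_{s\in\mathcal S_h}\phi_h(s)\,v^\sigma(s)\Big).$$
The left side of (5) is $\mathbb EX_{H+1}$. Given $\sigma$, the initial states are independent with law $\mu$, so the right side is $\mathbb EX_1$. It therefore suffices to show that $\mathbb EX_{h+1}\le\mathbb EX_h$.

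Let $\mathcal G$ be generated by the episodes up to and including their states at step $h$, together with $\sigma$ on the layers after $h$. The quantities $C_h$, $\phi_h(s)$, $n(s)$ and $q^\sigma(s,\cdot)$, for $s\in\mathcal S_h$, are $\mathcal G$-measurable.

Condition on $\mathcal G$ and on the actions at step $h$. This determines $\phi_{h+1}$, and the next states are independent with laws $T(\cdot|s_h^j,a_h^j)$. Averaging $X_{h+1}$ over these states gives
$$C_h\prod_jq^\sigma(s_h^j,a_h^j)\,\exp\Big(-\lambda\sum_{s\in\mathcal S_h}\phi_h(s)\sum_a\hat\pi(a|s)\,q^\sigma(s,a)\Big). \tag{6}$$
Given $\mathcal G$, the actions are independent with laws $\pi(\cdot|s_h^j)$. So the conditional mean of (6) is $C_h$ times a product of one factor for each $s\in\mathcal S_h$.

Fix $s$, and write $n=n(s)$ and $b=\lambda\phi_h(s)$. Let $Z=q^\sigma(s,a)$ with $a\sim\pi(\cdot|s)$, and let $\mathsf E$ denote the mean over this $a$. Set
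$$U=(1-\alpha_s)\,\mathsf EZ+\alpha_sZ\ \ge0 .$$

If $n\ge1$, the factor of $s$ is $(\mathsf E[Ze^{-bU/n}])^n$. We have $Z-U=(1-\alpha_s)(Z-\mathsf EZ)$, and $e^{-bU/n}$ is a nonincreasing function of $Z$. Hence $\mathsf E[(Z-U)e^{-bU/n}]\le0$. Combining this with Jensen's inequality for the $n$-th power,
$$\big(\mathsf E[Ze^{-bU/n}]\big)^n\le\big(\mathsf E[Ue^{-bU/n}]\big)^n\le\mathsf E[U^ne^{-bU}].$$

If $n=0$, the factor is $e^{-b\,\mathsf EZ}=e^{-b\,\mathsf EU}\le\mathsf E[e^{-bU}]$, which is the same bound.

Finally, given $\mathcal G$, the values $v^\sigma(s)$ for $s\in\mathcal S_h$ are independent, and each has the law of the corresponding $U$. Thus $C_h$ times the product of our upper bounds is exactly $\mathbb E[X_h\mid\mathcal G]$. This proves $\mathbb EX_{h+1}\le\mathbb EX_h$, and hence (5). ∎

**Example 3 (sharpness).** Take one state and two actions, played with probabilities $p$ and $1-p$. Let their success probabilities be $1$ and $r=\gamma p/(1-\gamma+\gamma p)$, so that $r=\gamma J_0$. With probability $((1-p)\gamma)^N$, all $N$ successes use the second action, and the full step gives $J_1=\gamma J_0$. Letting $p\to0$ shows that (4) cannot be improved for any $N$ or $\gamma$. The worst case over all MDPs and infinitely many rounds is thus already approached by one round on a two-armed bandit.

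### 3.2 The Size of the Improvement

A learner that never moves is also safe. We now show that the full step retains the gain (1) at the states it observes. All clones in the rest of the article use the full step.

**Theorem 5.** *Let $\hat\pi$ be the clone with base $\pi$ of $N$ independent episodes from $P^+_\pi$. Then*
$$\mathbb E\ln\frac{J(\hat\pi)}{J(\pi)}\ \ge\ \sum_sd^+(s)\,k(s)\,\Big(1-\big(1-d^+(s)\big)^N\Big). \tag{7}$$
*Moreover, let $0<\delta<1$, let $\mathcal C=\{s: d^+(s)\ge\ln(eNH/\delta)/N\}$, and put $\ell_{\mathcal C}(\tau)=\sum_{h:\,s_h\in\mathcal C}\ell(s_h,a_h)$. With probability at least $1-2\delta$,*
$$\ln\frac{J(\hat\pi)}{J(\pi)}\ \ge\ \frac1N\sum_{j=1}^N\ell_{\mathcal C}(\tau^j)-\frac{\ln(1/\delta)}N. \tag{8}$$

The last factor in (7) is the probability that $s$ occurs in the batch, so (7) becomes (1) as $N\to\infty$. The terms $\ell_{\mathcal C}(\tau^j)$ in (8) are independent, with mean $\sum_{s\in\mathcal C}d^+(s)k(s)$.

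**Proof.** For (7) we need to know how often the clone reaches states that are absent from the batch. The next lemma shows that this happens no more often than if the clone and the batch were independent.

**Lemma 6.** *In any episodic MDP, let $\hat\pi$ be the clone with base $\pi$ of $N$ independent episodes from $P_\pi$.*

*(a) For all $s$ and $a$, $\ \mathbb E[d_{\hat\pi}(s)\hat\pi(a|s)]=d_\pi(s)\pi(a|s)$.*

*(b) For $B\subseteq\mathcal S$, let $E_B$ be the event that no sampled episode visits $B$, and let $\hat p_B$ be the probability that $\hat\pi$ visits $B$. Then $\mathbb E[\mathbf 1_{E_B}(1-\hat p_B)^{-N}]\le1$.*

*(c) For all $s$, $\ \mathbb E[d_{\hat\pi}(s)\mathbf 1_{n(s)=0}]\le d_\pi(s)(1-d_\pi(s))^N$.*

By Statement 1, the batch consists of $N$ episodes of $\pi^+$ in $\mathcal M^+$. Let $\tilde\pi$ be their clone with base $\pi^+$. Let $\tilde P$ and $\tilde d$ be its episode law and its visit probabilities in $\mathcal M^+$.

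At observed states, $\hat\pi=\tilde\pi$. At the other states, $\hat\pi=\pi$ and $\tilde\pi=\pi^+$. Hence, whenever $\tilde P(\tau)>0$,
$$\frac{F(\tau)P_{\hat\pi}(\tau)}{J(\pi)}
=P_\pi^+(\tau)\prod_h\frac{\hat\pi(a_h|s_h)}{\pi(a_h|s_h)}
=\tilde P(\tau)\,\exp\sum_{h:\,n(s_h)\ge1}\ell(s_h,a_h).$$
Summing over these $\tau$ and applying Jensen's inequality,
$$\ln\frac{J(\hat\pi)}{J(\pi)}\ge\sum_{s:\,n(s)\ge1}\tilde d(s)\sum_a\frac{n(s,a)}{n(s)}\,\ell(s,a).$$

For $s\in\mathcal S_h$, condition on the batch up to its states at step $h$. This determines $\tilde d(s)$ and $n(s)$, and the inner sum has conditional mean $k(s)\ge0$. Parts (a) and (c) of Lemma 6, applied in $\mathcal M^+$, give
$$\mathbb E[\tilde d(s)\mathbf 1_{n(s)\ge1}]\ge d^+(s)-d^+(s)\big(1-d^+(s)\big)^N .$$
This proves (7).

For (8), let $\rho$ be the policy equal to $\pi^+$ on $\mathcal C$ and to $\pi$ elsewhere. Let $\hat\rho$ be the clone of the batch with base $\rho$. Since $FP_\rho=J(\pi)\,e^{\ell_{\mathcal C}}P^+_\pi$, Lemma 4 for $\rho$ reads
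$$\mathbb E_{(P_\pi^+)^{\otimes N}}\left[e^{\sum_j\ell_{\mathcal C}(\tau^j)}\left(\frac{J(\pi)}{J(\hat\rho)}\right)^N\right]\le1 .$$
By Markov's inequality, (8) holds with $\hat\rho$ in place of $\hat\pi$, with probability at least $1-\delta$.

The two clones coincide if every state of $\mathcal C$ is observed. Since $\sum_sd^+(s)=H$, we have $|\mathcal C|\le NH$. Each state of $\mathcal C$ is missed with probability at most $\delta/(NH)$. A union bound completes the proof. ∎

**Proof of Lemma 6.** Part (a) is the unbiasedness observed in [12]. Given the batch up to its states at step $h$, the value $d_{\hat\pi}(s)$ is determined for $s\in\mathcal S_h$, and $\hat\pi(\cdot|s)$ has mean $\pi(\cdot|s)$. Induction on $h$ gives the claim.

Part (b) is Lemma 4 with $c(s,a)=\mathbf 1_{s\notin B}$.

For (c), take $B=\{s\}$ and write $d=d_\pi(s)$. The case $d=1$ is trivial. Otherwise $\Pr[E_B]=(1-d)^N>0$, and Jensen's inequality together with (b) gives
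$$\big(1-\mathbb E[d_{\hat\pi}(s)\mid E_B]\big)^{-N}\le\mathbb E\big[(1-d_{\hat\pi}(s))^{-N}\mid E_B\big]\le(1-d)^{-N}.$$
Hence $\mathbb E[d_{\hat\pi}(s)\mid E_B]\le d$, which is (c). ∎

### 3.3 Fixed Batch Sizes

The law of large numbers keeps the sampled process near the exact one for a bounded number of rounds. Theorem 2 controls all later rounds, so the batch need not grow with time.

**Proposition 7.** *Fix an MDP with $J^*=\max_\pi J(\pi)>0$. Let $\pi_0$ be uniform, and take full steps with $N_t=N$. For $\varepsilon>0$ and any integer $t_0>H\ln|\mathcal A|/\varepsilon$,*
$$\lim_{N\to\infty}\Pr\big[J_t\ge e^{-\varepsilon}J^*\text{ for all }t\ge t_0\big]=1 .$$

**Proof.** Call a pair $(s,a)$ *useful* if it has positive probability under $P^+_{\pi_0}$. By induction, the exact iterates $\bar\pi_0=\pi_0$, $\bar\pi_{t+1}=\bar\pi_t^{\,+}$ are positive on useful pairs. Their convergence is known [2, 15]. We derive the rate we need by a telescoping argument in the manner of [6].

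Let $\pi^*$ be a deterministic optimal policy, and let $\mathbb E^*$ denote expectation under $P^+_{\pi^*}$. For $\pi$ positive on useful pairs,
$$D_{\rm KL}(P^+_{\pi^*}\|P^+_\pi)=\ln\frac{J(\pi)}{J^*}-\mathbb E^*\sum_h\ln\pi(a_h|s_h).$$
By Statement 1 and the chain rule, this divergence is at least its action part, which is $-\mathbb E^*\sum_h\ln\pi^+(a_h|s_h)$. Therefore
$$\ln\frac{J^*}{J(\pi)}\le\mathbb E^*\sum_h\ln\frac{\pi^+(a_h|s_h)}{\pi(a_h|s_h)} .$$
Summing over $\bar\pi_0,\dots,\bar\pi_{t_0-1}$ and using the monotonicity in (1), we get $J(\bar\pi_{t_0})\ge e^{-\varepsilon'}J^*$, where $\varepsilon'=H\ln|\mathcal A|/t_0<\varepsilon$.

The value $J$ and the exact update on useful pairs depend only on the probabilities assigned to useful pairs. They are continuous where these are positive. Near each of the finitely many $\bar\pi_t$, $t<t_0$, every useful pair has $P_\pi^+$-probability bounded away from zero. Chebyshev's inequality and induction on $t$ therefore show that $J_{t_0}\to J(\bar\pi_{t_0})$ in probability.

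In particular, $J_{t_0}\ge e^{-(\varepsilon+\varepsilon')/2}J^*$ with probability tending to one. On that event, (4) started at $t_0$ bounds the probability of a later value below $e^{-\varepsilon}J^*$ by $e^{-N(\varepsilon-\varepsilon')/2}$. ∎

### 3.4 Weighting and Pooling

Two common variants of the update also reduce to an EM step when the batch is infinite. The *weighted* variant keeps every episode and counts it with weight $F(\tau)$, as in reward-weighted regression. The *pooled* variant fits a stationary policy to a stationary MDP by adding up the counts over all time steps. Neither has a guarantee that is uniform over MDPs.

**Proposition 8.**

*(a) For every $\gamma>0$ there is a sequence of MDPs, policies and batch sizes tending to infinity, with $J(\pi)$ a fixed positive number, for which the weighted update gives $\mathbb EJ(\hat\pi)\le\gamma J(\pi)$.*

*(b) For every $N$ there are a stationary MDP and a policy for which the pooled update on $N$ successes gives $\mathbb EJ(\hat\pi)\le J(\pi)-10^{-4}$.*

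**Proof.** In both constructions the initial state is uniform over $M$ identical copies, and $\pi$ is uniform over two actions $A$ and $B$.

(a) Action $A$ leads to terminal reward $z^2$. Action $B$ leads to reward $1$ with probability $z$, and to reward $z^4$ otherwise. Here $0<z<1$, so $J(\pi)\ge z/2$. Draw $mM$ episodes and fix a copy $s$.

The probability that $A$ is never played at $s$ is at most $e^{-m/2}$. The probability that some episode at $s$ has reward $1$ is at most $mz/2$. Outside these events, $\hat\pi(B|s)\le z^2n(s,B)$, and $\mathbb E\,n(s,B)=m/2$. Hence $\mathbb E\hat\pi(B|s)\le e^{-m/2}+mz$.

The value of $\hat\pi$ at $s$ is at most $z^2+z\hat\pi(B|s)$. Thus
$$\mathbb EJ(\hat\pi)/J(\pi)\le2\big(z+e^{-m/2}+mz\big).$$
Choose $m$ large, then $z$ small, and let $M\to\infty$.

(b) Let $M=10N$. Action $B$ ends the episode with success. Action $A$ returns to the same state with probability $1/2$, and otherwise ends the episode with success probability $9/10$. If $B$ is played with probability $p$, the episode ends through $B$ with probability $\beta=2p/(1+p)$, and the value is $(9+\beta)/10$. Initially $\beta=2/3$.

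A successful episode ends through $B$ with probability $20/29$. Independently of this, it has length one with probability $3/4$. Consider a copy that receives exactly one successful episode. The new value $\hat\beta$ is $0$ if that episode ends through $A$. It is $1$ if the episode is the single action $B$, and at most $2/3$ otherwise. Its mean is therefore at most
$$\frac{20}{29}\Big(\frac34+\frac14\cdot\frac23\Big)=\frac23-\frac1{29}.$$

A copy receives exactly one episode with probability at least $0.09$, and more than one with probability at most $0.005$. Consequently
$$\mathbb EJ(\hat\pi)-J(\pi)\le\frac1{10}\Big(-\frac{0.09}{29}+\frac{0.005}3\Big)<-10^{-4}.$$
Every step ends the episode with probability at least $1/2$, so this strict inequality persists if episodes are cut at a sufficiently large horizon. ∎

In (a), randomly discarding episodes as in Example 1 restores the guarantee. In (b), it is restored by keeping a separate table for each time step.

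## 4. Imitation of a Stochastic Expert

Lemma 4 concerns unfiltered episodes, so it applies directly to behavior cloning. Let $\pi$ be an unknown expert policy, possibly stochastic. Let $G(\tau)=\sum_hr(s_h,a_h)$ take values in $[0,R]$, and write $G(\rho)$ for the expected return of a policy $\rho$. Given $N$ independent expert episodes, let $\pi^{\rm BC}$ use the empirical action frequencies at observed states and act arbitrarily elsewhere.

**Theorem 9.** *The expected loss satisfies*
$$G(\pi)-\mathbb E\,G(\pi^{\rm BC})\le R\sum_sd_\pi(s)\big(1-d_\pi(s)\big)^N\le\frac{R\,|\mathcal S|}{eN}. \tag{9}$$
*Moreover, for $0<\delta<1$, with probability at least $1-3\delta$,*
$$G(\pi)-G(\pi^{\rm BC})\le R\sqrt{\frac{2\ln(1/\delta)}N}+R\,\frac{|\mathcal S|\ln2+\ln(1/\delta)}N. \tag{10}$$

With $S$ states per layer and rewards in $[0,1]$, we have $|\mathcal S|=SH$ and $R=H$, so (9) is $SH^2/(eN)$. Rajaraman et al. [12] prove that every learner in this setting has worst-case expected loss $\Omega(\min\{H,SH^2/N\})$. They match this for deterministic experts, and up to a factor $\log N$ for stochastic ones. By (9), the two minimax rates are the same.

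In the general bounds for stochastic experts of [9], the complexity of the policy class appears under the square root. In (10), the size of the table enters only the $1/N$ term, and the number of actions does not appear.

**Proof.** Following [12], we compare $\pi^{\rm BC}$ with the clone $\hat\pi$ whose base is the expert. Let $u$ be the probability that $\hat\pi$ visits an unobserved state. The two policies agree until such a visit, so
$$G(\pi^{\rm BC})\ge G(\hat\pi)-Ru. \tag{11}$$
Lemma 6(a) gives $\mathbb EG(\hat\pi)=G(\pi)$. Lemma 6(c) gives $\mathbb Eu\le\sum_sd_\pi(s)(1-d_\pi(s))^N$. Each term is at most $1/(eN)$, which proves (9).

For (10), write $L=\ln(1/\delta)$. The set of unobserved states is one of the sets $B$ for which $E_B$ occurs. By Lemma 6(b),
$$\mathbb Ee^{Nu}\le\mathbb E(1-u)^{-N}\le\sum_{B\subseteq\mathcal S}\mathbb E\big[\mathbf 1_{E_B}(1-\hat p_B)^{-N}\big]\le2^{|\mathcal S|}.$$
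Hence $u\le(|\mathcal S|\ln2+L)/N$ with probability at least $1-\delta$.

Next let $\bar G$ be the average return in the batch. For fixed $\theta>0$, the function $e^{\theta G}$ is multiplicative. Lemma 4, Markov's inequality and Hoeffding's lemma give, with probability at least $1-\delta$,
$$\theta\bar G\le\ln\mathbb E_{P_{\hat\pi}}e^{\theta G}+\frac LN\le\theta G(\hat\pi)+\frac{\theta^2R^2}8+\frac LN .$$
Taking $\theta=\sqrt{8L/N}/R$ yields $\bar G-G(\hat\pi)\le R\sqrt{L/(2N)}$.

Finally, Hoeffding's inequality gives $G(\pi)-\bar G\le R\sqrt{L/(2N)}$ with probability at least $1-\delta$. Inserting the three bounds into (11) proves (10). ∎

## 5. Further Discussion

The batch size needed to make success conditioning safe is unrelated to the batch size needed to estimate its exact update. About $\ln(1/\delta)/\varepsilon$ successes per round keep the relative loss below $\varepsilon$ for all time with probability $1-\delta$, and Example 3 shows that this many are needed. The size of the MDP affects only how much is gained, through the probabilities of observing its states.

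Safety does not provide exploration. The full step permanently removes any action that is missing from the batch at an observed state. The batch size required in Proposition 7 therefore depends on the MDP, and it can be exponential in the horizon. Collecting $N$ successes also takes $N/J_t$ episodes on average, although (4) shows that this cost is unlikely ever to rise much above its initial value.

The proof of Lemma 4 uses two properties of the model: each table entry is used at most once per episode, and episodes that meet at a state have the same continuation values. Proposition 8(b) shows that the first cannot simply be dropped. The second holds for tables indexed by Markov states or by full histories, and it can fail for memoryless policies under partial observability. We do not know whether a bound like (4) holds in that case, and our results make no claim about general function approximation.
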